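\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vphi}{\boldsymbol{\phi}}

\begin{document}
\title{Coactive Critiquing: A Short Proof of a Sharper Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When recommendations come from a fixed catalogue, the option that a user
proposed a moment ago is still available to the learner. We derive the regret
bound of Teso, Dragone and Passerini for Coactive Critiquing from this
observation, through a one-line recursion. Under the original hypotheses, the
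factor $2\sqrt{T}$ in the cumulative regret improves to $\sqrt{T}+1$, which is
asymptotically tight for the algorithm. For $\pm1$ features it improves to
$2$. The proof is shorter than the published one. We do not claim that it is
shorter than the classical perceptron argument written with equal economy: the
two are about the same size, and the new one proves more.
\end{abstract}

\section{Introduction}

Coactive Learning \citep{sj12} infers what a user wants from the way she
corrects the options shown to her. Coactive Critiquing \citep{tdp17} also lets
her explain a correction, and turns the explanation into a new feature. A user
who swaps one apartment for another, for instance, may add that she needs an
elevator, an attribute that the learner had been ignoring. The main
theoretical result of \citet{tdp17} is that the regret bound of Coactive
Learning survives this growth of the feature space, up to a term for the
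features still missing.

Their proof follows the usual perceptron pattern. It compares each
recommendation with the correction that comes \emph{after} it, and bounds the
angle and the length of the resulting update. In this paper we compare each
recommendation with the correction that came \emph{before} it. The quantity to
track is then the distance from the weight vector to the features of the
latest correction. The user's new reply cancels out of this distance, so the
update vector never has to be estimated. The argument is self-contained and
yields the original bound with a better constant.

The next section credits the ideas we build on. The Method section gives the
setting and the results. The Evaluation section assesses how much simpler and
how sharp the analysis is. The proofs follow the conclusion.

\section{Related Work}

The standard analysis of the perceptron is due to \citet{block62} and
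\citet{novikoff62}; Lemma~1 of \citet{mr13} is a compact version of its norm
estimate. \citet{sj12,sj15} adapted it to coactive feedback, and \citet{tdp17}
to growing feature spaces. We keep one part of these proofs, namely the
passage from the regret to the norm of the final weights by the
Cauchy--Schwarz inequality. We differ in how that norm is bounded.

The closest ideas come from herding and error diffusion. \citet{cws10} observe
that when all feature vectors have the same length, the linear maximization in
herding greedily minimizes a squared distance. Error diffusion
\citep{adler05} repeatedly selects the vertex of a polytope nearest to the
accumulated error plus the current input. The vector we track is an
accumulated error of this kind, with the user's corrections as inputs. Our
contribution is to apply this view to coactive feedback, where lengths may
differ and features arrive over time. We are not aware of an earlier statement
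of the resulting bounds.

The perceptron cycling theorem \citep{bl70} shows that the weights stay
bounded when the updates range over a finite set, with a bound that depends on
the set; see \citet{harks26} for recent quantitative work. Boundedness is
therefore to be expected for finite catalogues, and the point of our
Proposition~\ref{prop:equal} is its explicit constant. Finally, recent work on
the related problem of online inverse linear optimization obtains cumulative
regret independent of the horizon \citep{sakaue26,gupta26}. Those results
concern other algorithms, whereas we leave the algorithm unchanged.

\section{Method}

Vectors are written in bold and lie in $\bbR^m$, with dot product
$\langle\cdot,\cdot\rangle$, Euclidean norm $\|\cdot\|$ and standard basis
$\ve_1,\dots,\ve_m$. The model is that of \citet{tdp17}.

\paragraph{Coactive Learning.}
Each configuration $x$ in a catalogue $\calX$ has a feature vector
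$\vphi^*(x)$ with $\|\vphi^*(x)\|\le R$. Its utility is
$u^*(x)=\langle\vw^*,\vphi^*(x)\rangle$ for an unknown $\vw^*$, and $x^*$
denotes a maximizer of $u^*$. At iteration $t$ the learner recommends
$x^t\in\calX$ and the user answers with a correction $\bar{x}^t\in\calX$. She
is \emph{$\alpha$-informative}, for $\alpha\in(0,1]$ and with slacks
$\xi^t\in\bbR$, if
\begin{equation}\label{eq:alpha}
u^*(\bar{x}^t)-u^*(x^t)=\alpha\bigl(u^*(x^*)-u^*(x^t)\bigr)-\xi^t
\end{equation}
for every $t$. The average regret over $T\ge1$ iterations is
$REG_T=\frac1T\sum_{t=1}^T\bigl(u^*(x^*)-u^*(x^t)\bigr)$.

\paragraph{Coactive Critiquing.}
The learner starts with some of the features, and after each correction it may
acquire another by asking for a critique. Number the features in order of
acquisition. Let $k^t$ be the number known after the critique of iteration
$t$, if there is one, so that $k^1\le k^2\le\cdots$. Let $\vphi^t$ be
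$\vphi^*$ with all coordinates beyond $k^t$ set to zero. Starting from
$\vw^1=0$, the algorithm computes
\begin{equation}\label{eq:algo}
x^t\in\operatorname*{argmax}_{x\in\calX}\,\langle\vw^t,\vphi^t(x)\rangle,
\qquad
\vw^{t+1}=\vw^t+\vphi^t(\bar{x}^t)-\vphi^t(x^t).
\end{equation}
Although $x^t$ is chosen before the critique of iteration $t$, the new feature
has weight zero in $\vw^t$, so including it does not change the maximization.
The part of the utility gain that the learner cannot see is
\begin{equation}\label{eq:eta}
\eta^t=u^*(\bar{x}^t)-u^*(x^t)
 -\langle\vw^*,\vphi^t(\bar{x}^t)-\vphi^t(x^t)\rangle .
\end{equation}
We assume nothing about when critiques are requested, how ties are broken, or
the signs of $\xi^t$ and $\eta^t$.

\paragraph{Theoretical analysis.}
The result to be proved is the following.

\begin{thm}[{\citealp[Proposition~2]{tdp17}}]\label{thm:source}
If the user is $\alpha$-informative and $\|\vphi^*(x)\|\le R$ on $\calX$, then
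Coactive Critiquing satisfies
\[
REG_T\le\frac{2R}{\alpha\sqrt{T}}\|\vw^*\|
 +\frac{1}{\alpha T}\sum_{t=1}^T(\xi^t+\eta^t).
\]
\end{thm}

Our starting point is to write the update as
\[
\vw^{t+1}-\vphi^t(\bar{x}^t)=\vw^t-\vphi^t(x^t).
\]
Among vectors of equal length, the one with the highest score under $\vw^t$ is
the one nearest to $\vw^t$. The previous correction is among the candidates.
So if all lengths were equal, the distance from the weights to the latest
correction could never increase. Unequal lengths cost at most $R^2$ in squared
distance per iteration, which gives the next bound.

\begin{prop}\label{prop:main}
Under the hypotheses of Theorem~\ref{thm:source},
\[
REG_T\le\frac{R(\sqrt{T}+1)}{\alpha T}\|\vw^*\|
 +\frac{1}{\alpha T}\sum_{t=1}^T(\xi^t+\eta^t).
\]
\end{prop}

Appendix~A contains the whole proof. Since $\sqrt{T}+1\le2\sqrt{T}$,
Theorem~\ref{thm:source} follows for every $T\ge1$. The same recursion gives a
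faster rate when lengths change only through the arrival of new features.

\begin{prop}\label{prop:equal}
Suppose in addition that, for each $t$, the length $\|\vphi^t(x)\|$ does not
depend on $x$. Then
\[
REG_T\le\frac{2R}{\alpha T}\|\vw^*\|
 +\frac{1}{\alpha T}\sum_{t=1}^T(\xi^t+\eta^t).
\]
\end{prop}

This is proved in Appendix~B. The extra hypothesis holds for features with
values $\pm1$, where $\|\vphi^t(x)\|=\sqrt{k^t}$. In particular it holds in
the synthetic experiment of \citet{tdp17}.

\section{Evaluation}

The proofs in the appendices do not depend on this section.

\paragraph{Simplicity.}
The published proof has three steps. It unrolls one recursion for
$\|\vw^t\|^2$, unrolls another for $\langle\vw^*,\vw^t\rangle$ with the help
of $0$--$1$ masks and their complements, and then combines the two. Ours
consists of the recursion~\eqref{eq:key} and the telescoping
sum~\eqref{eq:sum}, which is their second step without the masks.

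The saving in length comes from this bookkeeping, and it is also available to
the classical argument. That argument would replace~\eqref{eq:key} with
\begin{equation}\label{eq:classical}
\|\vw^{t+1}\|^2\le\|\vw^t\|^2+4R^2,
\end{equation}
which holds because the update has length at most $2R$ and a nonpositive dot
product with $\vw^t$. We need neither fact about the update, but we need a
comparison across consecutive iterations and a final triangle inequality. We
therefore fall short of a proof with strictly fewer steps than this trimmed
classical one. The gain over it is that the same amount of work yields
Propositions~\ref{prop:main} and~\ref{prop:equal}.

The norm estimate itself cannot be bypassed, in the sense that
Theorem~\ref{thm:source} implies it. Take any run, restrict $\calX$ to the
configurations that occur in it, and set $\vw^*=\vw^{T+1}$. The slacks are
unrestricted, so the same replies remain $\alpha$-informative. By the equality
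in~\eqref{eq:sum}, the theorem then reads $\|\vw^{T+1}\|\le2R\sqrt{T}$.

\paragraph{Tightness.}
Let $m=T$, $\calX=\{-R\ve_1,\dots,-R\ve_T,0\}$ and $\vphi^*(x)=x$. All
features are known from the start, and ties are broken in the order listed.
Take $\vw^*=(1,\dots,1)$ and a user who always returns the optimum $0$, so
that $\alpha=1$ and $\xi^t=\eta^t=0$. By induction,
$\vw^t=R(\ve_1+\dots+\ve_{t-1})$ and $x^t=-R\ve_t$. Hence
$REG_T=R=R\|\vw^*\|/\sqrt{T}$, which matches Proposition~\ref{prop:main} up to
the factor $1+1/\sqrt{T}$.

\paragraph{Contexts.}
\citet{tdp17} state their result for a fixed catalogue, and mention contexts
as a possible extension. Our improved constant needs the fixed catalogue. In
the proof of Lemma~2 of \citet{sj12}, iteration $t$ offers only the feature
vectors $\pm\ve_t$, and the average regret is $2/\sqrt{T}$ with
$R=\|\vw^*\|=\alpha=1$ and no slack. With contexts one falls back
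on~\eqref{eq:classical}, which gives the original constant.

\section{Conclusion}

The regret bound for Coactive Critiquing follows from the fact that each
recommendation scores at least as well as the user's previous correction. This
comparison asymptotically halves the leading constant, and it turns the
$1/\sqrt{T}$ term into a $1/T$ term for $\pm1$ features. It leaves the sum of
the $\eta^t$ untouched. Bounding that sum for a concrete rule for requesting
critiques is a natural next step.

\appendix
\section{Appendix A: Proof of Proposition~\ref{prop:main}}

Put $\va^t=\vphi^t(x^t)$, $\vb^t=\vphi^t(\bar{x}^t)$ and $\vb^0=0$. Then
$\langle\vw^t,\va^t\rangle\ge\langle\vw^t,\vb^{t-1}\rangle$. Indeed, for $t=1$
both sides are zero. For $t>1$ the vector $\vw^t$ vanishes beyond coordinate
$k^{t-1}$, so the right side is the score of the candidate $\bar{x}^{t-1}$
in~\eqref{eq:algo}. Expanding the squares therefore gives
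\begin{equation}\label{eq:key}
\|\vw^{t+1}-\vb^t\|^2=\|\vw^t-\va^t\|^2
\le\|\vw^t-\vb^{t-1}\|^2+\bigl(\|\va^t\|^2-\|\vb^{t-1}\|^2\bigr).
\end{equation}
The term in parentheses is at most $R^2$ and $\vw^1-\vb^0=0$, so
$\|\vw^{T+1}-\vb^T\|\le R\sqrt{T}$ and $\|\vw^{T+1}\|\le R(\sqrt{T}+1)$. By
\eqref{eq:alpha}--\eqref{eq:eta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\begin{split}
\alpha T\,REG_T-\sum_{t=1}^T(\xi^t+\eta^t)
&=\sum_{t=1}^T\langle\vw^*,\vw^{t+1}-\vw^t\rangle\\
&=\langle\vw^*,\vw^{T+1}\rangle\le R(\sqrt{T}+1)\|\vw^*\|.
\end{split}
\end{equation}
Dividing by $\alpha T$ completes the proof. \qed

\section{Appendix B: Proof of Proposition~\ref{prop:equal}}

Now $\|\va^t\|=\|\vb^t\|$, so the terms in parentheses in~\eqref{eq:key}
telescope to $\|\vb^T\|^2$. Thus $\|\vw^{T+1}-\vb^T\|\le\|\vb^T\|\le R$, and
we may use $\|\vw^{T+1}\|\le2R$ in the last step of~\eqref{eq:sum}. \qed

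\end{document}
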